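# Testing Feature-versus-Group Hypotheses without Faithfulness via Sign-coded Group Knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feature-versus-group (FVG) filter of Gu, Chen and He tests whether a feature is independent of the response given the other groups. Its guarantee assumes that these hypotheses are all true or all false within each group. We ask whether knockoffs can test them without this assumption. For Gaussian features with a generic covariance, we show that exact knockoffs reduce to sample splitting. We then give a filter whose directional false discovery rate (FDR) is at most $\alpha(1+50/\sqrt n+825/n)$, for every number of features, every covariance and every conditional law of the response. The proof rests on a dimension-free entropic central limit theorem for association scores with a response coded as $\pm1$.

## 1 Introduction

### 1.1 Feature-versus-Group Hypotheses

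Let the features $X=(X_1,\dots,X_p)^{\mathsf T}$ be partitioned into groups $B_1,\dots,B_K$, and let $B(j)$ be the group containing $j$. To refine the discoveries of group knockoffs (Dai and Barber, 2016), Gu, Chen and He (2024) introduced the hypotheses
$$H_j^{(\mathrm{fg})}:\ X_j\perp Y\mid X_{-B(j)} .$$
Their analysis assumes that $H_j^{(\mathrm{fg})}$ implies $X_{B(j)}\perp Y\mid X_{-B(j)}$. We call this condition *faithfulness*. Under it, every selection from a non-null group counts as correct, so the guarantee says nothing about the choice within a group.

Can knockoffs test these hypotheses when true and false ones share a group? A stronger version of the question asks for the direction of each association. That version constrains the selections within a group even when faithfulness holds.

### 1.2 Existing Approaches and Their Limitations

The FVG filter can have FDR arbitrarily close to one without faithfulness (Section 3). Conditional randomization $p$-values (Candès et al., 2018) remain valid, but their dependence is unknown. The correction of Benjamini and Yekutieli (2001) then costs a factor of about $\log p$.

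Knockoffs based on summary statistics (He et al., 2022; Chen et al., 2024) derive their validity from conditional independence of an entire feature or group given everything else. The directional guarantee of Barber and Candès (2019) uses a Gaussian linear model.

A Gaussian approximation would help if it held in a strong metric and for $p\gg n$. Lanconelli and Stan (2016) and Lanconelli (2016) obtain dimension-free approximations in total variation after mixing Gaussian noise into the sum. The recent preprint arXiv:2612.22618 gives a dimension-free entropic bound under a Poincaré inequality. Our summands can have disconnected support, so that inequality may fail. We build on the martingale method of Eldan, Mikulincer and Zhai (2020), whose explicit entropic rates assume log-concavity and grow with the dimension.

### 1.3 Our Contribution

We answer the question for Gaussian features. Exact knockoffs for these hypotheses are generically degenerate (Theorem 1). However, suitably coded scores are within relative entropy $O(1/n)$ of a law with the required sign symmetry, uniformly in the dimension (Theorem 2). This yields finite-sample directional FDR control with no assumption on $Y\mid X$ (Theorem 3).

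Section 2 develops these results, Section 3 gives examples, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 Methodology

### 2.1 Problem Statement

We observe $n$ i.i.d. copies $(x_i,y_i)$ of $(X,Y)$, where $X\sim N(0,\Sigma)$ with $\Sigma\succ0$ known. Put
$$D_k=\operatorname{Cov}(X_{B_k}\mid X_{-B_k}),\qquad D=\operatorname{diag}(D_1,\dots,D_K),\qquad r=D\Sigma^{-1}X,$$
so that $r_j=X_j-\mathbf E[X_j\mid X_{-B(j)}]$. Fix a coding $s(Y)\in\{\pm1\}$, such as case status or the sign of a quantitative trait. Define
$$m=\mathbf E[s(Y)X],\qquad \beta=\Sigma^{-1}m,\qquad \gamma=\mathbf E[s(Y)r]=D\beta .$$
If $H_j^{(\mathrm{fg})}$ is true, then $\mathbf E[r_j\mid Y]=0$ and hence $\gamma_j=0$.

For a rejection set $\mathcal R$ with reported directions $d_j\in\{\pm1\}$, let
$$\mathrm{FDR}^{(\mathrm{dir})}=\mathbf E\left[\frac{\#\{j\in\mathcal R: d_j\gamma_j\le0\}}{1\vee|\mathcal R|}\right].$$
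This bounds $\mathrm{FDR}^{(\mathrm{fg})}$, the ordinary FDR for the hypotheses $H_j^{(\mathrm{fg})}$.

### 2.2 Degeneracy of Exact Knockoffs

A *row* is a set $J$ with at most one feature from each group. The FVG filter relies on null signs being independent fair coins within rows.

Call $J$ *linked* if, for all distinct $j,j'\in J$, the regression of $X_j$ on $X_{-B(j)}$ has a nonzero coefficient on some feature of $B(j')\setminus\{j'\}$. These coefficients are nonzero rational functions of $\Sigma$. Thus, if all groups have at least two features, every row is linked for almost every $\Sigma$.

For $|f|\le1$, let $P_f$ be the model with $Y\in\{\pm1\}$ and $\mathbf E[Y\mid X]=f(X)$.

**Theorem 1.** *Let $J$ be a linked row.*

*(a) Let $\tilde X_J$ be generated from $X$ and independent noise. Suppose that, under every $P_f$, the law of $(X_J,\tilde X_J,Y)$ is invariant under swapping $X_j$ and $\tilde X_j$ whenever $j\in J$ and $H_j^{(\mathrm{fg})}$ is true. Then almost surely $\tilde X_j\ne X_j$ for at most one $j\in J$.*

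*(b) Let $\epsilon\in\{\pm1\}^J$ be any randomized function of the whole sample. Suppose that, under every $P_f$, $\epsilon_j$ is a fair coin independent of $\epsilon_{J\setminus\{j\}}$ whenever $H_j^{(\mathrm{fg})}$ is true. Then for any functions $|f_j|\le1$,*
$$\sum_{j\in J}\lambda_j^2\le2n^2,\qquad\text{where }\lambda_j=\frac{d}{d\theta}\mathbf E_{P_{\theta f_j}}[\epsilon_j]\Big|_{\theta=0}.$$

The proof is in Appendix A. Part (a) is attained by choosing one $j\in J$ at random and resampling $X_j$ given $X_{-B(j)}$. This divides the observations among the hypotheses. In part (b), a sign that responds linearly to effects of size $n^{-1/2}$ has $\lambda_j$ of order $\sqrt n$. Only $O(n)$ exact signs can do so, whatever statistics are used.

### 2.3 Sign-coded Scores under Group Knockoffs

Choose constants $c_k>0$ such that
$$S=\operatorname{diag}(c_1D_1,\dots,c_KD_K)\preceq2\Sigma. \tag{1}$$
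Generate group knockoffs $\tilde x_i=(I-S\Sigma^{-1})x_i+\zeta_i$ with independent $\zeta_i\sim N(0,2S-S\Sigma^{-1}S)$. This is a group version of the conditional independence knockoff of Liu and Rigollet (2019).

The choice $c_k=2/\lambda_{\max}(D^{1/2}\Sigma^{-1}D^{1/2})$ is always feasible. It is unchanged by invertible linear maps within groups, so strong correlation inside a group does not force it to be small.

Define
$$Z=\frac1{\sqrt n}\sum_i s(y_i)x_i,\quad \tilde Z=\frac1{\sqrt n}\sum_i s(y_i)\tilde x_i,\quad M=Z+\tilde Z,\quad \Delta=Z-\tilde Z .$$
The reason for (1) is that $\mathbf E\Delta=\sqrt n\,S\beta$, which gives $\mathbf E\Delta_j=\sqrt n\,c_k\gamma_j$ for $j\in B_k$. Other choices of $S$ generally leave null coordinates uncentered.

For $f_j=\operatorname{sign}(r_j)$, the sign of $\Delta_j$ has
$$\lambda_j=\frac{2n}{\pi}\arcsin\sqrt{\frac{c_k}{2n}}\ \ge\ \frac{\sqrt{2c_kn}}{\pi}.$$
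By Theorem 1(b), these signs cannot be exact coin flips in a linked row with $\sum c_k>\pi^2n$. The next theorem shows that their joint error is nevertheless small.

**Theorem 2.** *For all $n$, $p$, $\Sigma$ and all laws of $Y\mid X$,*
$$\mathrm{KL}\big(\mathcal L(Z)\,\big\|\,N(\sqrt n\,m,\ \Sigma-mm^{\mathsf T})\big)\le\frac{1095}{n}. \tag{2}$$
*Moreover, there is a law $Q$ with density $q(\beta^{\mathsf T}z)$ relative to $N(0,\Sigma)$, where $q$ is positive and nondecreasing, such that*
$$\mathrm{KL}(\mathcal L(Z)\,\|\,Q)\le\delta_n:=\min\{\log2,\ 1100/n\}. \tag{3}$$

The proof is in Appendix B. The order $1/n$ in (2) is optimal. For $p=1$ and $s(Y)=\operatorname{sign}(X)$, the summands are half-normal and hence skewed. The Edgeworth expansion and Pinsker's inequality then give a lower bound of the same order.

### 2.4 Sign-coded FVG Filter

Our filter keeps the thresholding rule of Gu, Chen and He. It changes the knockoffs, the statistics and the information used to form rows.

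> **Algorithm 1: Sign-coded FVG filter.**
>
> 1. **Input:** the groups, the vectors $M$ and $\Delta$, and a level $\alpha$.
> 2. Using $M$ alone, choose disjoint rows $\mathcal C_1,\mathcal C_2,\dots$ and budgets $v_l\ge0$ with $\sum_lv_l=1$.
> 3. Compute $W_j=w_j(M,\Delta_j)$, where $w_j$ is odd in its second argument.
> 4. Choose $t^{(l)}\in(0,\infty]$ to maximize the size of $\mathcal R=\bigcup_l\{j\in\mathcal C_l:W_j\ge t^{(l)}\}$, subject to
> $$\frac{1+\#\{j\in\mathcal C_l:W_j\le-t^{(l)}\}}{1\vee|\mathcal R|}\le\frac{v_l\alpha}{1.93}\quad\text{whenever }t^{(l)}<\infty .$$
> 5. **Output:** $\mathcal R$ and the directions $d_j=\operatorname{sign}(\Delta_j)$.

For example, a lasso fitted to $M$ may rank the features within each group. One may then take $W_j=|Z_j-g_j(M)|-|\tilde Z_j-g_j(M)|$, where $g_j(M)$ is the fitted contribution of the other groups. Using the sum for exploration and the difference for testing follows Barber and Candès (2019) and Li and Fithian (2021).

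**Theorem 3.** *For all $n$, $p$, $\Sigma$, all partitions and all laws of $Y\mid X$, Algorithm 1 satisfies*
$$\mathrm{FDR}^{(\mathrm{fg})}\le\mathrm{FDR}^{(\mathrm{dir})}\le\kappa_n\alpha,\qquad \kappa_n=1+\tfrac34\big(2\sqrt{\delta_n}+\delta_n\big).$$
*Here $\kappa_n\le\min\{2.77,\ 1+50/\sqrt n+825/n\}$. In particular, running the algorithm at level $\alpha/\kappa_n$ controls both rates at $\alpha$.*

The proof is in Appendix C.

**Remark 1.** The coding matters. Suppose a binary response is coded by two values of unequal magnitude, as happens when an unbalanced phenotype is centered. Then a null sign can remain correlated with a sign from another group as $n\to\infty$. See the end of Appendix A.

**Remark 2.** Theorem 2 also applies to procedures without rows or the factor $1.93$. Put $T=D\Sigma^{-1}Z$, $\Omega=D\Sigma^{-1}D$ and $T^{(j)}=T-\Omega_{\cdot j}T_j/\Omega_{jj}$. Consider any rule that, when $T\sim N(0,\Omega)$, satisfies
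$$\mathbf E\left[\frac{\mathrm I(j\in\mathcal R)}{1\vee|\mathcal R|}\,\Big|\,T^{(j)}\right]\le\frac\alpha p\qquad\text{for all }j.$$
The dependence-adjusted Benjamini–Hochberg procedure of Fithian and Lei (2022) is such a rule. If $\gamma_j=0$, then $\beta^{\mathsf T}Z$ is a function of $T^{(j)}$, so the inequality also holds under $Q$. Summing and applying Pinsker's inequality gives $\mathrm{FDR}^{(\mathrm{fg})}\le\alpha+24/\sqrt n$.

## 3 Worked Examples

**Failure of the original filter.** Take $K\ge4/\alpha$ independent groups of size $g$, each with covariance $(I+\mathbf 1\mathbf 1^{\mathsf T})/2$. Let $Y$ follow a Gaussian linear model with coefficients $(g,-1,\dots,-1)$ in every group. Only the first feature of each group is correlated with $Y$. Hence $H_j^{(\mathrm{fg})}$ is true for all the others, although their coefficients are nonzero.

Use an independent copy of $X$ as the group knockoff and the joint lasso with a penalty tending to zero. As $n\to\infty$, each $W_j$ converges in probability to the absolute value of its coefficient. Budgets proportional to $\sum_{j\in\mathcal C_l}|W_j|$ then have limits of at least $1/(2g-1)$. Since $1/(gK)<\alpha/\{1.93(2g-1)\}$, the original filter selects every feature with probability tending to one. Thus $\mathrm{FDR}^{(\mathrm{fg})}\to1-1/g$.

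**The same model under Algorithm 1.** Take $s(Y)=\operatorname{sign}(Y)$, $c_k=1$ and $W_j=|Z_j|-|\tilde Z_j|$. Rank features by $|M_j|$ and set $v_l\propto\sum_{j\in\mathcal C_l}|M_j|$. The $K$ non-null scores $Z_j$ grow like $\sqrt n$, while all other scores are bounded in probability. So $v_1\to1$, and the algorithm selects exactly the non-null features with probability tending to one.

**Size of the correction.** The study of Gu, Chen and He has $n=487{,}511$ and $p=650{,}706$. At these sizes $\kappa_n<1.073$, so in the Gaussian model a nominal level of $0.093$ guarantees $0.10$. Together with the factor $1.93$, the correction is below $2.08$ before the division into row budgets. The Benjamini–Yekutieli factor is about $14$. This compares correction factors only; we have not run power simulations.

## 4 Discussions

Faithfulness is essential for exact knockoff symmetry in generic Gaussian designs, but it is unnecessary for FDR control. Removing it costs a factor $1+O(n^{-1/2})$ in any dimension, and the resulting guarantee covers the direction of each selected feature.

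The results have limits. The features must be Gaussian with known covariance. The statistics must be functions of $(Z,\tilde Z)$, which excludes the lasso on individual-level data. Sign coding loses information for quantitative or unbalanced responses. Finally, $\gamma_j$ measures association given the other groups and does not separate a causal variant from its proxies.

## Appendix A: Proof of Theorem 1

Let $\mathcal N_j$ be the space of bounded functions $f$ with $\mathbf E[f\mid X_j,X_{-B(j)}]=\mathbf E[f\mid X_{-B(j)}]$. Under $P_f$, the hypothesis $H_j^{(\mathrm{fg})}$ holds exactly when $f\in\mathcal N_j$.

**Lemma 1.** *Let $j\ne j'$ belong to a linked row. If $a(X)\in L^2$ is orthogonal to both $\mathcal N_j$ and $\mathcal N_{j'}$, then $a=0$.*

*Proof.* Write $B=B(j)$ and $B'=B(j')$. For bounded $h$, the function $h-\mathbf E[h\mid X_j,X_{-B}]+\mathbf E[h\mid X_{-B}]$ lies in $\mathcal N_j$. Orthogonality for every $h$ gives
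$$a=\mathbf E[a\mid X_j,X_{-B}]-\mathbf E[a\mid X_{-B}].$$
Thus $a$ is a function of $(X_j,X_{-B})$, and $\mathbf E[a\mid X_{-B}]=0$. Likewise, $a$ is a function of $(X_{j'},X_{-B'})$. Since $X$ has a positive density, $a$ depends only on $(X_j,X_{j'},X_{-(B\cup B')})$.

Fix the last two arguments and vary $X_{B'\setminus\{j'\}}$. The function $a$ does not change. Because the row is linked, the conditional mean of $X_j$ given $X_{-B}$ ranges over $\mathbb R$, while its conditional variance is fixed. So $a$ has integral zero against almost every member of a Gaussian location family. Completeness of that family gives $a=0$. ∎

**Part (a).** Fix $j\ne j'$, let $u=\arctan$, and put
$$G=\{u(X_j)-u(\tilde X_j)\}\{u(X_{j'})-u(\tilde X_{j'})\},\qquad a=\mathbf E[G\mid X].$$
Either swap changes the sign of $G$. Hence $\mathbf E[fa]=\mathbf E_{P_f}[YG]=0$ for all $f\in\mathcal N_j\cup\mathcal N_{j'}$ with $|f|\le1$. Lemma 1 gives $a=0$.

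Both swaps preserve the law of $(X_J,\tilde X_J)$, as is seen by taking $f=0$. Expanding one factor of $G$ therefore gives
$$\mathbf EG^2=4\,\mathbf E[G\,u(X_j)u(X_{j'})]=4\,\mathbf E[a\,u(X_j)u(X_{j'})]=0.$$
Thus almost surely $\tilde X_j=X_j$ or $\tilde X_{j'}=X_{j'}$.

**Part (b).** For $e\in\{\pm1\}^J$ and $A\subseteq J$, define
$$a(x,e)=\frac1n\sum_i\mathbf E_{P_0}[y_i\,\mathrm I(\epsilon=e)\mid x_i=x],\qquad a_A(x)=\sum_ea(x,e)\prod_{j\in A}e_j .$$
Then $\sum_e|a(x,e)|\le1$ and $a_\emptyset=0$. The likelihood ratio of the sample under $P_{\theta f}$ relative to $P_0$ is $\prod_i\{1+\theta y_if(x_i)\}$. Consequently
$$\frac d{d\theta}\mathbf E_{P_{\theta f}}\prod_{j\in A}\epsilon_j\,\Big|_{\theta=0}=n\,\mathbf E[fa_A].$$
The left side vanishes if $f\in\mathcal N_j$ for some $j\in A$. By Lemma 1, $a_A=0$ whenever $|A|\ge2$. Fourier inversion now gives $a(x,e)=2^{-|J|}\sum_ja_{\{j\}}(x)e_j$.

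Khintchine's inequality (Szarek, 1976) states that $\|b\|_2\le\sqrt2\,\mathbf E|\sum_jb_je_j|$ for uniform signs $e$. Hence $\sum_ja_{\{j\}}(x)^2\le2$. Since $\lambda_j^2\le n^2\mathbf E[a_{\{j\}}^2]$, the result follows. ∎

**Verification of Remark 1.** Take $j,j'$ as in Lemma 1 and let $V=X-\tilde X$. The function $a=\mathbf E[V_jV_{j'}\mid X]$ is a nonzero multiple of $r_jr_{j'}-\mathbf E[r_jr_{j'}]$. By Lemma 1, $\mathbf E[fa]\ne0$ for some $f\in\mathcal N_j\cup\mathcal N_{j'}$. Taking the even part of $f$, rescaling it and adding a constant preserve these properties. We may therefore assume that $f$ is even, $|f|\le1$, and $P_f$ has any prescribed case proportion in $(0,1)$.

If $h(1)^2\ne h(-1)^2$, then $\mathbf E[h(Y)V]=0$ and $\mathbf E[h(Y)^2V_jV_{j'}]\ne0$. The bivariate central limit theorem gives the claim.

## Appendix B: Proof of Theorem 2

Write $\ell=\log2$ and $\sigma=1-2/\pi$. Matrix norms are Frobenius norms unless marked otherwise, and $G$ is a standard Gaussian vector.

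Put $U=\Sigma^{-1/2}s(Y)X$ and $\mu=\mathbf EU$. Relative to $N(0,I)$, the vector $U$ has density $\rho=1+f$, where $f$ is the odd part of $u\mapsto\mathbf E[s(Y)\mid X=\Sigma^{1/2}u]$. So $f$ is odd, $|f|\le1$, and $\operatorname{Cov}(U)=I-\mu\mu^{\mathsf T}$. It suffices to study $\bar U=n^{-1/2}\sum_iU_i=\Sigma^{-1/2}Z$.

In proving (2), we may assume that $f$ is smooth with bounded derivatives and $\sup|f|<1$. Indeed, one can replace $f(x)$ by $(1-\eta)\mathbf Ef(x+\eta G)$, let $\eta\downarrow0$, and use the joint weak lower semicontinuity of relative entropy.

**Step 1: Embedding.** We use Föllmer's process (see Lehec, 2013). Let $\rho_t(x)=\mathbf E\rho(x+\sqrt{1-t}\,G)$. For a Brownian motion $b$ with filtration $(\mathcal F_t)$, solve
$$d\xi_t=v_t\,dt+db_t,\qquad \xi_0=0,\qquad v_t=\nabla\log\rho_t(\xi_t).$$
The law of $\xi$ is Wiener measure weighted by $\rho(\xi_1)$, so $\xi_1$ has the law of $U$. Define
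$$H_t=\nabla^2\log\rho_t(\xi_t),\qquad \Gamma_t=I+(1-t)H_t,\qquad L_t=\log\frac2{\rho_t(\xi_t)}\ge0 .$$
Itô's formula gives
$$dv_t=H_t\,db_t,\qquad dL_t=-v_t^{\mathsf T}db_t-\tfrac12|v_t|^2dt,\qquad \xi_1=\mu+\int_0^1\Gamma_t\,db_t. \tag{4}$$
In particular, $e^{L_t}$ is a martingale starting at $2$.

Given $\mathcal F_t$, the vector $N_t=(\xi_1-\xi_t)/\sqrt{1-t}$ has density
$$z\mapsto\rho(\xi_t+\sqrt{1-t}\,z)/\rho_t(\xi_t)\le e^{L_t}$$
relative to $N(0,I)$. Differentiating $\rho_t$ twice shows that its conditional covariance is $\Gamma_t$. Thus $\Gamma_t\succ0$.

**Step 2: $\mathbf E\Gamma_t\succeq\sigma I$.** Because $f$ is odd and $N_tN_t^{\mathsf T}$ is an even function of the path, $\mathbf E[N_tN_t^{\mathsf T}]=I$. Fix a unit vector $e$ and put
$$f_t=\rho_t-1,\qquad h_t(x)=\mathbf E[(e^{\mathsf T}G)f(x+\sqrt{1-t}\,G)].$$
Then $f_t$ is odd and $h_t$ is even. Averaging over $x$ and $-x$ gives
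$$1-e^{\mathsf T}\mathbf E\Gamma_te=\mathbf E\big(\mathbf E[e^{\mathsf T}N_t\mid\mathcal F_t]\big)^2=\mathbf E\frac{h_t^2}{1+f_t}(\sqrt t\,G)=\mathbf E\frac{h_t^2}{1-f_t^2}(\sqrt t\,G).$$

Write $f_t(x)=1-2\Phi(a)$. Among functions of $G$ bounded by one and having this mean, $\operatorname{sign}(\pm e^{\mathsf T}G-a)$ maximizes the covariance with $\pm e^{\mathsf T}G$. Hence $h_t(x)^2\le(2/\pi)e^{-a^2}$.

A square of half-width $|a|$ lies in the disc of radius $\sqrt2|a|$. Comparing their Gaussian measures gives $f_t(x)^2\le1-e^{-a^2}$. Therefore $h_t^2/(1-f_t^2)\le2/\pi$, which proves the claim. At $t=0$ it gives $|\mu|^2\le2/\pi$.

**Step 3: $\|\Gamma_t\|_{\mathrm{op}}\le1+2L_t$.** By Mills' inequality, the hazard rate of $\chi_1^2$ is at least $1/2$. For $x\ge0$, it follows that
$$\Pr\{(e^{\mathsf T}N_t)^2>x+2L_t\mid\mathcal F_t\}\le e^{L_t}\Pr(\chi_1^2>x+2L_t\mid L_t)\le\Pr(\chi_1^2>x).$$
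Integrating over $x$ proves the claim.

**Step 4: A dimension-free energy bound.** Let
$$A_t=\int_0^t\frac{\|\Gamma_u-I\|^2}{1-u}\,du=\int_0^t(1-u)\|H_u\|^2du .$$
For a stopping time $\tau\le1$, equation (4) and Itô's isometry give
$$\mathbf E[A_1-A_\tau\mid\mathcal F_\tau]\le\mathbf E\Big[\int_\tau^1|v_t|^2dt\,\Big|\,\mathcal F_\tau\Big]=2\,\mathbf E[L_\tau-L_1\mid\mathcal F_\tau]\le2L_\tau. \tag{5}$$

For $x>\ell$, let $\tau_x$ be the first time that $L_t=x$. The maximal inequality gives $\Pr(\tau_x\le1)\le e^{\ell-x}$. Also,
$$(2+2L_t)^2\le4(1+\ell)^2+\int_\ell^\infty8(1+x)\,\mathrm I(\tau_x\le t)\,dx .$$
Step 3 gives $\|\Gamma_t^2-I\|\le(2+2L_t)\|\Gamma_t-I\|$. Applying (5) at $0$ and at $\tau_x\wedge1$, we obtain
$$\begin{aligned}\mathbf E\int_0^1\frac{\|\Gamma_t^2-I\|^2}{1-t}\,dt&\le8\ell(1+\ell)^2+16\int_\ell^\infty x(1+x)e^{\ell-x}dx\\&=8\ell(1+\ell)^2+16(\ell^2+3\ell+3)<105.\end{aligned}\tag{6}$$

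**Step 5: Summation.** This step is the argument of Eldan, Mikulincer and Zhai (2020), with a slightly different drift. Take $n$ independent copies of the embedding and put
$$\hat\Gamma_t=\Big(\frac1n\sum_i(\Gamma_t^{(i)})^2\Big)^{1/2},\qquad F_t=(\mathbf E\Gamma_t^2)^{1/2},\qquad C_t=\int_t^1F_u^2\,du .$$
By Lévy's characterization, $\bar U-\sqrt n\mu=\int_0^1\hat\Gamma_t\,d\hat b_t$ for a Brownian motion $\hat b$. Step 2 and (4) give
$$F_t\succeq\sigma I,\qquad C_t=\mathbf E\operatorname{Cov}(\xi_1\mid\mathcal F_t)=(1-t)\mathbf E\Gamma_t\succeq\sigma(1-t)I .$$

Set $E_t=\hat\Gamma_t-F_t$ and $a_u=F_u\int_0^uC_t^{-1}E_t\,d\hat b_t$. The integrand is bounded under our smoothness assumption. Stochastic Fubini gives $\int_0^1F_ua_u\,du=\int_0^1E_t\,d\hat b_t$, and hence
$$\bar U-\sqrt n\mu=\int_0^1F_u\,(d\hat b_u+a_u\,du).$$

A Brownian motion with adapted drift $a$ has relative entropy at most $\frac12\mathbf E\int_0^1|a_u|^2du$ with respect to Wiener measure (Lehec, 2013, Proposition 1). Since $F$ is deterministic, data processing and Itô's isometry yield
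$$\mathrm{KL}\big(\mathcal L(\bar U)\,\|\,N(\sqrt n\mu,C_0)\big)\le\frac12\int_0^1\mathbf E\operatorname{tr}(E_tC_t^{-1}E_t)\,dt\le\frac1{2\sigma}\int_0^1\frac{\mathbf E\|E_t\|^2}{1-t}\,dt .$$

Take the inner product of the identity $\hat\Gamma_t^2-F_t^2=\hat\Gamma_tE_t+E_tF_t$ with $E_t$. This gives $\sigma\|E_t\|\le\|\hat\Gamma_t^2-F_t^2\|$. By independence,
$$\mathbf E\|\hat\Gamma_t^2-F_t^2\|^2=\frac1n\mathbf E\|\Gamma_t^2-\mathbf E\Gamma_t^2\|^2\le\frac1n\mathbf E\|\Gamma_t^2-I\|^2 .$$
By (6), the relative entropy is at most $105/(2\sigma^3n)<1095/n$. As $C_0=I-\mu\mu^{\mathsf T}$, this proves (2).

**Step 6: A monotone reference law.** Note that $\mu^{\mathsf T}\bar U=\beta^{\mathsf T}Z$. If $\mu=0$, the Gaussian law in (2) already has the required form. Otherwise put $\nu=|\mu|$ and $x=\mu^{\mathsf T}z/\nu$. The density of $N(\sqrt n\mu,C_0)$ relative to $N(0,I)$ is
$$\psi(x)=(1-\nu^2)^{-1/2}\exp\Big\{\frac{x^2}2-\frac{(x-\sqrt n\nu)^2}{2(1-\nu^2)}\Big\}.$$
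It increases up to $x_*=\sqrt n/\nu$, where it attains its maximum $(1-\nu^2)^{-1/2}e^{n/2}$.

Let $Q$ have density proportional to $\psi(x\wedge x_*)$, which is nondecreasing and at least $\psi(x)$. Since $\nu^2\le2/\pi$, its normalizing constant is at most
$$1+\psi(x_*)\{1-\Phi(x_*)\}\le1+\tfrac12\sigma^{-1/2}e^{n/2-\pi n/4}\le1+e^{-n/4}\le1+2/n .$$
Replacing the Gaussian law by $Q$ thus increases the relative entropy by at most $2/n$. This gives the bound $1100/n$.

For the bound $\log2$, take $Q=N(\sqrt n\mu,I)$, which also has the required form. The Shannon–Stam inequality says that the differential entropy of $\bar U$ is at least that of $U$. Their covariances agree, so
$$\mathrm{KL}(\mathcal L(\bar U)\|Q)\le\mathrm{KL}(\mathcal L(U)\|N(\mu,I))\le\mathrm{KL}(\mathcal L(U)\|N(0,I))\le\log2 .$$
Choosing the better of the two laws and multiplying by $\Sigma^{1/2}$ proves (3). ∎

## Appendix C: Proof of Theorem 3

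Let $P_i$ count the heads in the first $i$ tosses of a fair coin, and put $\Lambda=\sup_iP_i/(1+i-P_i)$. Katsevich and Sabatti (2019, Appendix B) prove that $\mathbf E\Lambda\le1.93$. We also need an exponential moment. As before, $\ell=\log2$.

**Lemma 2.** *For $0<u<1$, we have $\log\mathbf Ee^{u\ell(\Lambda-1)}\le0.93\,u\ell+u^2/(1-u)$.*

*Proof.* The derivative of $\log z\,\log(1-z)$ has the sign of $(1-z)\log(1-z)-z\log z$. The latter is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. Thus $\log z\,\log(1-z)\le\ell^2$ on $(0,1/2]$. Taking $z=2^{-x}$ gives $2^{-1/x}+2^{-x}\le1$ for $x\ge1$.

It follows that $\exp[(1-1/x)\ell\{P_i-x(i-P_i)\}]$ is a supermartingale. It exceeds $2^{x-1}$ if $\Lambda>x>1$, so $\Pr(\Lambda>x)\le2^{1-x}$. By the strong law, $\Lambda\ge1$. Hence $\mathbf E(\Lambda-1)^k\le k!/\ell^k$. Expand the exponential, using $\mathbf E(\Lambda-1)\le0.93$ for the linear term. ∎

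**Step 1: A pathwise bound.** Write $W_j=\epsilon_j\omega_j$, where $\epsilon_j=\operatorname{sign}(\Delta_j)$ and $\omega_j=w_j(M,|\Delta_j|)$. Define
$$\mathcal E_l=\{j\in\mathcal C_l:\omega_j\ne0,\ \gamma_j\omega_j\le0\},\qquad \Lambda_l=\sup_{t>0}\frac{\#\{j\in\mathcal E_l:W_j\ge t\}}{1+\#\{j\in\mathcal E_l:W_j\le-t\}} .$$
A selected feature has $d_j=\operatorname{sign}(\omega_j)$. It is therefore an error exactly when it belongs to some $\mathcal E_l$. The constraints in Algorithm 1 give
$$\frac{\#\{j\in\mathcal R:d_j\gamma_j\le0\}}{1\vee|\mathcal R|}\le\frac\alpha{1.93}\,\bar\Lambda,\qquad\bar\Lambda=\sum_lv_l\Lambda_l. \tag{7}$$

**Step 2: Signs under the reference law.** We have $\tilde Z=(I-S\Sigma^{-1})Z+\zeta$, where $\zeta\sim N(0,2S-S\Sigma^{-1}S)$ is independent of $Z$. Use this rule to extend $Q$ and $Q_0=N(0,\Sigma)$ to laws of $(Z,\tilde Z)$. The bound (3) is unchanged.

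Under $Q_0$, the vector $\Delta\sim N(0,2S)$ is independent of $M$. Condition on $M$, which fixes the rows, and fix a row $\mathcal C_l$. Put
$$\Delta^\perp=\Delta-\sum_{j\in\mathcal C_l}S_{\cdot j}\Delta_j/S_{jj}.$$
Since $S$ is block diagonal, the variables $\Delta_j$ for $j\in\mathcal C_l$ are independent of each other and of $\Delta^\perp$. Let $\mathcal G$ be generated by $M$, $\Delta^\perp$ and $(|\Delta_j|)_{j\in\mathcal C_l}$. Under $Q_0$, the signs $(\epsilon_j)_{j\in\mathcal C_l}$ are uniform given $\mathcal G$, and $\mathcal E_l$ is $\mathcal G$-measurable.

Under $Q$, their conditional law is proportional to $q(\beta^{\mathsf T}Z)$, where
$$\beta^{\mathsf T}Z=\tfrac12\beta^{\mathsf T}(M+\Delta^\perp)+\sum_{j\in\mathcal C_l}\frac{(S\beta)_j}{2S_{jj}}\,|\Delta_j|\,\epsilon_j .$$
By (1), $(S\beta)_j$ is a positive multiple of $\gamma_j$.

Condition also on the signs in $\mathcal C_l\setminus\mathcal E_l$. For $j\in\mathcal E_l$, the displayed expression is nonincreasing in $\operatorname{sign}(W_j)=\epsilon_j\operatorname{sign}(\omega_j)$. So the signs of these $W_j$ have a nonincreasing density relative to the uniform law on the cube.

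The ratio $\Lambda_l$ is nondecreasing in those signs. Under the uniform law, ordering the features by $|W_j|$ shows that it is stochastically at most $\Lambda$. Harris's inequality (1960) states that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Therefore
$$\mathbf E_Q[e^{u\ell(\Lambda_l-1)}\mid M]\le\mathbf Ee^{u\ell(\Lambda-1)} .$$
The budgets depend only on $M$. By convexity, the same bound holds for $\bar\Lambda$.

**Step 3: Change of measure.** The entropy inequality states that $\mathbf E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbf E_Qe^h$. Apply it to the true law with $h=u\ell(\bar\Lambda-1)$. By (3) and Lemma 2,
$$\mathbf E\bar\Lambda\le1.93+\frac1\ell\Big(\frac{\delta_n}u+\frac u{1-u}\Big).$$
At $u=\sqrt{\delta_n}/(1+\sqrt{\delta_n})$, the expression in parentheses equals $2\sqrt{\delta_n}+\delta_n$. Since $1/(1.93\,\ell)<3/4$, taking expectations in (7) completes the proof. ∎
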